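\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}

\providecommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ret}{ret}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\title[Thresholds for iterated weighting]{Sample size thresholds for iterated polynomial weighting of data of unknown cluster structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\subjclass[2020]{62H25, 62H30, 60B20}

\begin{abstract}
Nowakowska, Koronacki and Lipovetsky approximate Fisher's subspace without labels by bringing the data to isotropic position, weighting the observations and applying PCA. We determine how much is gained by changing the weights and repeating the step. We take a balanced mixture of a fixed number of Gaussians with a common covariance matrix and all Fisher eigenvalues equal to $\lambda$, in dimension $d\to\infty$ with sample size $n\asymp d^2$. We consider all schemes with a fixed number $T$ of rounds whose weights and matrix operations are polynomials of fixed degree. For these we find the largest share of structure distinctness that a given fraction of the leading principal components can retain. A vanishing fraction can retain a positive share if and only if $\lim n\lambda^4/d^2>1/(8\cos^2\frac{\pi}{T+2})$. The original weights are optimal for one round, a second round halves the required sample, and the limit of the gain is a factor of four. Above the limiting constant $1/8$, an algorithm tuned to $\lambda$ recovers Fisher's subspace to any fixed accuracy in $O(nd^2)$ operations. At or below it, no such scheme retains more than twelve times the share kept by a random projection.
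\end{abstract}

\keywords{dimension reduction, Gaussian mixture models, Fisher's subspace, reweighted PCA, lower bounds, approximate message passing}

\maketitle

\section{Introduction}

\subsection{State-of-the-art}

Weighting isotropic data by a function of the norm goes back to \cite{cardoso} and was brought to the learning of Gaussian mixtures in \cite{bv}. The relation between the resulting eigenvectors and Fisher's subspace is studied at population level in \cite{tyler}, \cite{pena} and \cite{becquart}. Our starting point is \cite{nkl}, where a mild hyperbolic weighting followed by PCA serves to reduce dimension while preserving the distinctness of the clusters. The simulations there show that the method needs large samples as the dimension grows. It is natural to ask whether better weights would help.

The order of the required sample size is understood. For two balanced clusters with an unknown common covariance, a weighted scatter matrix similar to that of \cite{hsss} succeeds once $n$ exceeds $d^2$ by a polylogarithmic factor \cite{ddw,maowein}. Low-degree lower bounds indicate that the exponent $2$ cannot be improved \cite{maowein}. Lattice methods do improve it, but only for essentially noiseless clusters \cite{zswb}. In the related problem of tensor PCA, sharp constants are known for one-step spectral methods \cite{fd}, yet every constant can be beaten at the price of a larger polynomial running time \cite{li}. An exact constant should therefore be expected only for a restricted class of algorithms. We find it for iterated polynomial weighting. We know of no earlier threshold, or lower bound with a sharp constant, for more than one round.

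Our tools come largely from approximate message passing. The Gaussian conditioning argument is due to \cite{bolthausen} and \cite{bm}. The idea of bounding a class of iterations by reducing it to one orthogonalized iteration comes from \cite{cmw} and \cite{montanariwu}. Message passing with matrix iterates at $n\asymp d^2$ was developed for supervised quadratic models in \cite{maillard}, and a comparison with Gaussian features at rate $d^{-1/2}$ is proved for quadratic sensing in \cite{nls}. We need such a comparison for single matrix entries along non-Gaussian directions and after empirical isotropization, so we prove it directly.

\subsection{Model and notation}\label{model}

The rows $x_1,\dots,x_n$ of $X$ are independent draws from $\frac1k\sum_{l=1}^kN(\mu_l,\Sigma_0)$ in $\mathbb{R}^d$. Put $r=k-1\geq1$. We assume that the $r$ leading eigenvalues of the between-cluster covariance relative to the total covariance all equal $\lambda\in(0,1)$. For $k=2$ this only says that the means differ. Thus $\lambda$ is the population value of the \emph{structure distinctness} of \cite{nkl}, which is the average of these eigenvalues. Throughout, $k$ and $\lambda$ are fixed and
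\begin{equation}\label{regime}
d\to\infty,\qquad \frac{2n\lambda^4}{d^2}\to\gamma\in(0,\infty),\qquad \nu=\frac{\sqrt{2n}}{d}.
\end{equation}

The data in \emph{isotropic position} is the matrix $Y$ with rows $y_i=B(x_i-\bar x)$, where $B=\hat\Sigma^{-1/2}$ and $\hat\Sigma=\frac1n\sum_i(x_i-\bar x)(x_i-\bar x)^T$. So $Y^TY=nI$, which differs from \cite{nkl} by scale only. An invertible affine map of the observations changes $Y$ by an orthogonal matrix, and all our procedures are orthogonally equivariant. We may therefore assume that
\[
\E x=0,\qquad \E xx^T=I,\qquad \tfrac1k\textstyle\sum_l\mu_l\mu_l^T=\lambda\Pi,
\]
where $\Pi$ projects onto the first $r$ coordinates. Its range is \emph{Fisher's subspace} $S^*$. The centers have Gram matrix $\lambda(kI-\one\one^T)$, so they form a fixed regular simplex with $\norm{\mu_l}^2=\lambda r$.

The cumulants of $x$ of order at least three are those of the random center. They are bounded for each order, and vanish unless all indices are at most $r$. Let $K(A)$ be the contraction of the fourth cumulant with a symmetric matrix $A$. Then $K(A)=K(\Pi A\Pi)$ and
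\begin{equation}\label{cum}
\begin{gathered}
\operatorname{cov}(x^TAx,x^TA'x)=\tr\big((2A+K(A))A'\big),\\
K(\Pi)=\lambda^2r\Pi-\lambda^2(r+2)\Pi=-2\lambda^2\Pi.
\end{gathered}
\end{equation}

The \emph{retention} of an orthogonal projection $P$ is
\[
\ret(P)=\tfrac1r\tr(P\Pi).
\]
The empirical between-cluster covariance of $Y$ has rank at most $r$ and differs from $\lambda\Pi$ by $o(1)$ in norm, because $d/n\to0$. Hence the structure distinctness of the projected data is $\lambda\ret(P)+o(1)$, uniformly in $P$. If $P$ has rank $r$, then $\ret(P)$ is the mean squared cosine of the principal angles between its range and $S^*$, which is the subspace similarity of \cite{nkl}. A uniformly random projection of rank $m$ has mean retention $m/d$.

We write $\norm{\cdot}$ for Euclidean and operator norms and $\norm{\cdot}_F$ for the Frobenius norm. Inner products are normalized as $(A,A')=\frac1d\tr(A^TA')$ and $(\omega,\omega')=\frac1n\omega^T\omega'$. Products of vectors are entrywise. Limits of random quantities, and the symbols $o$ and $O$ applied to them, are meant in probability.

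\subsection{Concept}

Let $\sigma$ be the semicircle law $\frac1{2\pi}\sqrt{4-t^2}\,dt$ on $[-2,2]$, and define $t_\rho\in(-2,2]$ by $\sigma([t_\rho,2])=\rho$. For $0\leq\rho<1$ put
\begin{equation}\label{R}
\Lambda_q(t)=\frac1{1+q-\sqrt q\,t},\qquad R(\rho,q)=1-\int_{-2}^{t_\rho}\Lambda_q\,d\sigma,\qquad R(\rho,\infty)=1.
\end{equation}
A weighted scatter matrix, suitably corrected, turns out to behave like Wigner noise plus $\sqrt q\,\Pi$ for some signal strength $q$. If $q<1$, the few leading components are useless. The spectrum as a whole is still informative, since the components near the eigenvalue $t$ carry $\Lambda_q(t)$ times their proportional share of $S^*$. Distances measured in a metric that follows this profile give better weights for the next round. The signal is multiplied by $\int\Lambda_q^2\,d\sigma=1/(1-q)$, which suggests the recursion
\begin{equation}\label{rec}
q_0=0,\qquad q_T=\begin{cases}\gamma/(1-q_{T-1})&\text{if }q_{T-1}<1,\\ \infty&\text{otherwise.}\end{cases}
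\end{equation}

We prove that, in the model above, $R(\rho,q_T)$ is exactly the supremum of the limiting retention of $\rho d$ leading components over all $T$-round polynomial schemes. In particular, $o(d)$ components can retain a positive share if and only if $q_T>1$, that is,
\begin{equation}\label{threshold}
\lim\frac{n\lambda^4}{d^2}>\frac1{8\cos^2\frac{\pi}{T+2}}.
\end{equation}
For $T=1,2,3,4$ the right side is $\frac12$, $\frac14$, about $0.191$, and $\frac16$. It decreases to $\frac18$. The case $T=1$ is the usual transition for a spiked matrix and serves as the baseline.

\subsection{Content}

Section \ref{trans} defines the schemes and reduces them to a single canonical one. Section \ref{effect} finds its limiting behavior. Section \ref{dist} proves the bound on the retained distinctness and shows that it is sharp. Section \ref{sim} derives the thresholds for recovering Fisher's subspace, and Section \ref{conc} discusses the scope of the results.

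\section{Data transformation}\label{trans}

\subsection{Weighting schemes}

For symmetric $d\times d$ matrices $Q_1,\dots,Q_n$ define
\[
\U(A)=\Big(\frac{\tr(Q_iA)}{\sqrt{2d}}\Big)_{i\leq n},\qquad \M(\omega)=\frac1{\sqrt{nd}}\sum_{i=1}^n\omega_iQ_i .
\]
These maps satisfy
\begin{equation}\label{adj}
(\M(\omega),A)=\nu\,(\omega,\U(A)).
\end{equation}
Schemes use $Q_i^Y=y_iy_i^T-I$. Then $\U(A)$ lists the standardized squared distances from the center in the metric $A$, and $\M(\omega)$ is a standardized weighted scatter matrix. The proofs also use $Q_i^X=x_ix_i^T-I$, and independent centered Gaussian matrices $Q_i^G$ with the covariance of $Q_i^X$. A superscript indicates the choice when needed.

The only \emph{matrix monomial} of depth $0$ is $I$. A \emph{weight monomial} of depth $T$ is a product of vectors $\U(A)$, where each $A$ is a matrix monomial of depth $T-1$. A matrix monomial of depth $T$ is a product of matrices $\M(\omega)$, where each $\omega$ is a weight monomial of depth $T$. The empty products $\one$ and $I$ are allowed, so both classes grow with $T$.

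A \emph{$T$-round scheme} evaluates on $Y$ a finite list of matrix monomials of depth $T$, the list being independent of $d$. It outputs a symmetric linear combination of them which, with probability tending to one, is not a multiple of $I$. The coefficients are arbitrary. They may be unbounded and may depend on the data, and even on the true labels. The eigenvectors of the output are its \emph{principal components}.

By linearity, this covers every procedure that computes a bounded number of weight vectors per round as polynomials of bounded degree in all earlier distances, and new metrics as such polynomials in all earlier scatter matrices. The whole sample is reused in each round. Since $\M^Y(\one)=0$, the weights $\omega$ and $\one+\varepsilon\omega$ give proportional matrices. So it is no restriction to ask for positive and nearly constant weights, as is done in \cite{nkl}.

\subsection{Canonical scheme}

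We first recall the Fock space model of free semicircular variables (see \cite[Chapter 5]{agz}). Take noncommuting variables $w_h$ and a real Hilbert space with orthonormal basis $e_u$, indexed by the words $u$ in the letters $h$. Put $\Omega=e_\emptyset$. Let $s_he_u=e_{hu}+e_{u'}$ if $u=hu'$, and $s_he_u=e_{hu}$ if $u$ does not begin with $h$. The functional $\tau(a)=\langle a(s)\Omega,\Omega\rangle$ is a trace, and under it the $s_h$ are freely independent with law $\sigma$.

Let $U_0=1$, $U_1(t)=t$ and $U_{j+1}=tU_j-U_{j-1}$ be the Chebyshev polynomials. For $u=h_1^{j_1}\cdots h_l^{j_l}$ with distinct neighboring letters put $U_u=U_{j_1}(w_{h_1})\cdots U_{j_l}(w_{h_l})$. Then
\begin{equation}\label{cheb}
U_{hu}=w_hU_u-U_{u'}\ \text{ if }u=hu',\qquad U_{hu}=w_hU_u\ \text{ otherwise,}
\end{equation}
and so $U_u(s)\Omega=e_u$. Let $\bar u$ be $u$ read backwards. The polynomials $U_u$ with $u=\bar u$ and $(U_u+U_{\bar u})/\sqrt2$ with $u\neq\bar u$ form a $\tau$-orthonormal basis of the \emph{symmetric} polynomials, those unchanged by reversing all products.

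We now build two increasing families of labels, starting from $\cH_0=\emptyset$. Let $\cP_T$ be the above basis in the variables $w_h$, $h\in\cH_T$, so that $\cP_0=\{1\}$. Let $\cH_{T+1}$ consist of the non-constant orthonormal Hermite products in independent standard normal variables $z_p$, $p\in\cP_T$. Note that each $w_h$ is itself one of the labels $p$, and each $z_p$ is one of the labels $h$. The \emph{canonical scheme} defines vectors $\xi_p$ and symmetric matrices $W_h$ by
\begin{equation}\label{canon}
\begin{aligned}
A_p&=p(W),&\qquad \xi_p&=\U(A_p)-\begin{cases}\nu^{-1}\omega_h&\text{if }p=w_h,\\0&\text{otherwise,}\end{cases}\\
\omega_h&=h(\xi),&\qquad W_h&=\M(\omega_h)-\begin{cases}\nu A_p&\text{if }h=z_p,\\0&\text{otherwise.}\end{cases}
\end{aligned}
\end{equation}
Each label depends on finitely many labels that occur earlier in the sequence $\cP_0,\cH_1,\cP_1,\cH_2,\dots$, so the definition is not circular.

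\begin{lemma}\label{span}
On $Y$, the linear combinations of matrix monomials of depth $T$ are exactly the polynomials in $W_h$, $h\in\cH_T$. For a given monomial, the variables involved and the degree are bounded independently of $d$.
\end{lemma}

\begin{proof}
By induction in \eqref{canon}, each $W_h$ with $h\in\cH_T$ is a combination of monomials of depth $T$. Conversely, suppose the claim holds for $T-1$ and let $A$ have depth $T-1$. The vector $\U(A)$ depends only on the symmetric part of $A$, which is a combination of the $A_p$, $p\in\cP_{T-1}$. By \eqref{canon}, $\U(A)$ is a polynomial in the $\xi_p$, $p\in\cP_{T-1}$. Hence every weight monomial of depth $T$ is a combination of $\one$ and the $\omega_h$, $h\in\cH_T$. Finally $\M^Y(\one)=0$, while $\M(\omega_h)$ equals $W_h$ or $W_h+\nu A_p$.
\end{proof}

Next we assign to each $W_h$ a number $\theta_h$, which will be the size of its spike. Let $E_\Omega$ be the projection onto $\Omega$, put $\tilde s_h=s_h+\theta_hE_\Omega$, and define recursively
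\begin{equation}\label{theta}
\varphi(a)=\langle a(\tilde s)\Omega,\Omega\rangle,\qquad
\theta_h=\begin{cases}-\sqrt\gamma\,\varphi(p)&\text{if }h=z_p,\\0&\text{otherwise.}\end{cases}
\end{equation}
For a word $u$, let $\theta_u$ be the product of the $\theta_h$ over its letters.

\begin{lemma}\label{strength}
We have $\varphi(U_u)=\theta_u$ and $\sum_{h\in\cH_T}\theta_h^2=q_T$.
\end{lemma}

\begin{proof}
We claim that $U_u(\tilde s)\Omega=\sum_{u=vv'}\theta_{v'}e_v$, the sum running over all ways of cutting $u$ in two. Apply $\tilde s_h$ to this sum. Prepending $h$ gives the terms of the sum for $hu$ with non-empty prefix, and $\theta_hE_\Omega$ gives the remaining term $\theta_{hu}\Omega$. If $u=hu'$, deleting the first letter gives in addition the sum for $u'$, which is subtracted in \eqref{cheb}. This proves the claim by induction, and the coefficient of $\Omega$ is $\theta_u$. Since $\theta_u=\theta_{\bar u}$, summing over the words in $\cH_{T-1}$ gives
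\[
\sum_{h\in\cH_T}\theta_h^2=\gamma\sum_{p\in\cP_{T-1}}\varphi(p)^2=\gamma\sum_u\theta_u^2=\gamma\sum_{j\geq0}\Big(\sum_{h\in\cH_{T-1}}\theta_h^2\Big)^j,
\]
which is the recursion \eqref{rec}.
\end{proof}

\section{Effect of weighting}\label{effect}

We show that for all fixed polynomials $a$ in the $w_h$ and $b$ in the $z_p$,
\begin{equation}\label{L}
\tfrac1d\tr a(W)\to\tau(a),\qquad \Pi a(W)\Pi-\varphi(a)\Pi\to0,\qquad (\one,b(\xi))\to\E b(z).
\end{equation}
This is done for $Q^G$, then for $Q^X$ and finally for $Q^Y$.

\subsection{Gaussian counterpart}

A GOE matrix is a symmetric matrix with independent centered normal entries on and above the diagonal, of variance $2/d$ on the diagonal and $1/d$ above it.

\begin{lemma}\label{gauss}
The limits \eqref{L} hold for $Q^G$.
\end{lemma}

\begin{proof}
List the finitely many labels needed so that each follows those it depends on. We construct, on an enlarged probability space, independent standard normal vectors $g_p$ and GOE matrices $\Gamma_h$ such that
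\begin{equation}\label{couple}
\xi_p=g_p+o(1),\qquad W_h=\Gamma_h+\theta_h\Pi+o(1).
\end{equation}
In this proof matrix errors are in operator norm, and vector errors are in each of the norms $(\frac1n\sum_i|v_i|^j)^{1/j}$, $j<\infty$.

First, \eqref{couple} implies \eqref{L} for the labels concerned. The third limit is the law of large numbers. Independent GOE matrices have bounded norms and satisfy $\frac1d\tr a(\Gamma)\to\tau(a)$ \cite[Theorem 5.4.2]{agz}, which gives the first. Their joint law is orthogonally invariant, so also $\Pi a(\Gamma)\Pi-\tau(a)\Pi\to0$. As $E_\Omega a(s)E_\Omega=\tau(a)E_\Omega$, expanding a product of the matrices $\Gamma_h+\theta_h\Pi$ gives the second.

By \eqref{cum}, the operator $\mathrm{Id}+K/2$ on symmetric matrices is positive semidefinite. Let $D$ be its square root. The operator $D-\mathrm{Id}$ is a fixed linear map of the upper left $r\times r$ block. We can write $\U=\U^0D$ and $\M=D\M^0$, where $\U^0$ and $\M^0$ are built from independent GOE matrices multiplied by $\sqrt d$. In orthonormal bases $\U^0$ has i.i.d.\ normal entries and $\M^0$ is a multiple of its transpose. For fixed arguments with $(A,A)=(\omega,\omega)=1$, the vector $\U^0(A)$ is standard normal and $\M^0(\omega)$ is GOE.

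Suppose \eqref{couple} holds for all labels before the current one. By \eqref{L}, the matrices $DA_p$ and the vectors $\omega_h$ met so far, including the current one, are bounded in our norms and asymptotically orthonormal. Condition on the past, including all earlier values $\U^0(DA_p)$ and $\M^0(\omega_h)$. The compression of $\U^0$ to the orthogonal complements of the earlier arguments is then distributed as the same compression of an independent copy \cite{bolthausen,bm}.

Split the current argument into its projection on the earlier arguments of the same kind and the remainder. The projection has coefficients $o(1)$. The earlier values are bounded, by induction from the two displays below, so the projection contributes $o(1)$. The remainder has normalized length $1+o(1)$. On the complement of the earlier arguments of the other kind, it produces the projection of a fresh $g_p$ or $\Gamma_h$, independent of the past. The part of $g_p$ or $\Gamma_h$ removed by this projection has coefficients $O(1/d)$. Therefore, with sums over earlier labels,
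\begin{align}
\U^0(DA_p)&=g_p+\sum_h(\omega_h,\U(A_p))\,\omega_h+o(1),\label{stepp}\\
\M^0(\omega_h)&=\Gamma_h+\sum_p(\M(\omega_h),A_p)\,DA_p+o(1).\label{steph}
\end{align}

By \eqref{adj}, the coefficient in \eqref{stepp} is $\nu^{-1}(\M(\omega_h),A_p)$. Here $\M(\omega_h)$ is $W_h$ or $W_h+\nu A_{p'}$, with $p'$ earlier than $h$ and hence different from $p$. So the coefficient is $\nu^{-1}+o(1)$ if $p=w_h$ and $o(1)$ otherwise. Thus $\xi_p=g_p+o(1)$.

In the same way, the coefficient in \eqref{steph} equals $\nu(\omega_h,\U(A_p))$, which is $\nu+o(1)$ if $h=z_p$ and $o(1)$ otherwise. Now apply $D$. The upper left block of $\Gamma_h$ tends to zero, so $D\Gamma_h=\Gamma_h+o(1)$. By \eqref{cum} and \eqref{L},
\[
\nu D^2A_p=\nu A_p+\tfrac\nu2K(\Pi A_p\Pi)=\nu A_p-\nu\lambda^2\varphi(p)\Pi+o(1).
\]
Since $\nu\lambda^2\to\sqrt\gamma$, this gives \eqref{couple} with $\theta_h$ as in \eqref{theta}.
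\end{proof}

\subsection{Passage to the mixture}

The next lemma shows that only the covariance of $Q_i^X$ matters, even for single entries. The proof is a genus expansion.

\begin{lemma}\label{moments}
Fix matrix monomials $A^{(1)},\dots,A^{(l)}$. The expectation $\E\prod_jA^{(j)}_{a_jb_j}$ is $O(1)$ for both $Q^X$ and $Q^G$, and the two values differ by $O(d^{-1/2})$, uniformly in the indices. Moreover, $\E\norm{X^T\omega}^2=O(nd)$ for each weight monomial $\omega$ evaluated on $Q^X$.
\end{lemma}

\begin{proof}
We may discard the $A^{(j)}$ equal to $I$ and assume that at least one monomial remains. Write the product out, and let $V$ and $C$ count the occurrences of $\M$ and $\U$. Each $\M$ brings a \emph{sample index} $i$, summed over $1,\dots,n$, and a factor $Q_i$. Each $\U$ brings a trace $\tr(Q_i\cdots)$ whose first factor has the sample index of the enclosing $\M$. There are $V+C$ factors, and the normalizing constant is of order $(nd)^{-V/2}d^{-C/2}$.

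Join the outer products $A^{(1)},\dots,A^{(l)}$ end to end into a circle, called the root. Together with the traces, this arranges the factors in $C+1$ circles. Each factor has two \emph{legs}, its matrix indices. Adjacent legs of consecutive factors carry the same index, summed over $1,\dots,d$, except at the joints of the root, where the indices are prescribed. Consider the graph whose nodes are the circles and the sample indices and whose edges are the factors. It is connected, because monomials are nested expressions.

The expectation is a sum, over partitions of the factors into \emph{groups}, of products of joint cumulants. Fix a partition with $N$ groups. Groups of size one contribute zero, so we may assume $N\leq(V+C)/2$. By independence, the sample indices within a group must agree. This merges the sample indices into $b$ classes, and summing over them gives $n^b$. The expansion for $Q^G$ consists of the terms with $N=(V+C)/2$, and these have the same values for $Q^X$. So it suffices to show that the term for $Q^X$ is
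\begin{equation}\label{order}
O\big(d^{\,N-(V+C)/2}\big).
\end{equation}

By the formula of \cite{ls} for cumulants of products, the cumulant of a group is a sum over those partitions of its legs into blocks that connect all its factors. Each block contributes the joint cumulant of the corresponding coordinates of $x$. Fix such a partition for every group. A block of size one contributes zero. A block of size two, called a \emph{link}, is a Kronecker delta. A larger block is bounded and forces its indices to be at most $r$. Call a leg \emph{pinned} if it lies in such a larger block or has a prescribed index.

A cycle of links uses all the legs of its factors, so it must contain the whole group. Hence the links arrange each group either in a single cycle or in disjoint paths whose end legs are pinned. In the second case, add fictitious links between the ends to obtain a single cycle.

Now build a surface. Take a disc for each circle and for each group. For each factor attach a band from its circle to its group, whose two sides are its legs. The bands follow the cyclic orders just described, with a half twist where needed. The boundary curves of the surface pass through the legs, alternately along the circles and along the links. Let $f$ be the number of curves with no pinned leg. The index is constant along such a curve. On any other curve, every index equals that of a pinned leg, and so has boundedly many values. The sum over the matrix indices is therefore $O(d^f)$.

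At least one curve meets a joint of the root, so there are at least $f+1$ curves. Let $c$ be the number of components of the surface. Each component, with its boundary curves capped by discs, has Euler characteristic at most $2$. Thus
\[
(C+1+N)-(V+C)+(f+1)\leq2c,\quad\text{that is,}\quad f\leq2c-2-N+V.
\]
Each group belongs to one class of sample indices and to one component. The bipartite graph on the $b$ classes and the $c$ components, with the groups as edges, is connected, since it is a quotient of the connected graph above. So $b+c\leq N+1$. As $n\asymp d^2$, the exponent of $d$ in our term is at most
\[
2b+f-\tfrac32V-\tfrac12C\leq2(b+c-1)-N-\tfrac12(V+C)\leq N-\tfrac12(V+C),
\]
which proves \eqref{order}.

For the last claim write $\norm{X^T\omega}^2/(nd)=\frac1{nd}\sum_{i,j}\omega_i\omega_jx_i^Tx_j$. This has the same form, with a root made of the two centered factors $x_i$ and $x_j$. Give each of them a dummy second leg, which is prescribed and lies in no block. The same count gives the bound $O(1)$.
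\end{proof}

Write $Z\prec t$ if $d^{-\varepsilon}Z/t\to0$ in probability for every $\varepsilon>0$.

\begin{corollary}\label{raw}
The limits \eqref{L} hold for $Q^X$. Monomials evaluated on $Q^X$ satisfy $\norm A\prec1$, $\max_i|\omega_i|\prec1$ and $\norm{X^T\omega}\prec\sqrt{nd}$.
\end{corollary}

\begin{proof}
A normalized trace is an average of entries. By \eqref{adj}, the average of a non-empty weight monomial is $\nu^{-1}$ times the normalized trace of a matrix monomial. So by Lemma \ref{moments}, each scalar quantity in \eqref{L} has bounded moments of all orders, and these agree for $Q^X$ and $Q^G$ up to $o(1)$. The convergence in Lemma \ref{gauss} thus holds in $L^2$ and carries over to $Q^X$. For every $j$ we also get $\E\tr(AA^T)^j=O(d)$ and $\E\sum_i\omega_i^{2j}=O(n)$. Markov's inequality gives the three bounds.
\end{proof}

\subsection{Preservation under isotropic transformation}

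\begin{lemma}\label{iso}
The limits \eqref{L} hold for $Q^Y$, and $\max_i|(\xi_p^Y)_i|\prec1$ for each $p$.
\end{lemma}

\begin{proof}
We first check that, uniformly in $A$ and $\omega$,
\begin{equation}\label{opbound}
\norm{\U^X(A)}\prec\sqrt d\,\norm A_F,\qquad \norm{\M^X(\omega)}_F\prec d^{-1/2}\norm\omega.
\end{equation}
With probability tending to one, $\norm{Q_i^X}_F\leq3d$ for all $i$. The positive operators $A\mapsto\tr(Q_i^XA)Q_i^X$, each set to zero when this bound fails, are independent and have norms at most $9d^2$. By \eqref{cum}, the mean of their sum has norm $O(n)$. The matrix Chernoff inequality \cite[Theorem 1.1]{tropp} bounds the norm of the sum by $O(n+d^2\log d)$, which gives \eqref{opbound}.

Call a matrix \emph{negligible} if its Frobenius norm is $\prec d^{-1/2}$, and a vector negligible if its Euclidean norm is $\prec1$. Call a matrix or vector \emph{regular} if, up to a negligible term, it is a combination of a fixed finite set of monomials in $Q^X$ with coefficients $O(1)$. Call it \emph{small} if the coefficients can be taken to be $o(1)$. By Corollary \ref{raw} and \eqref{opbound}, both classes are preserved by sums, by products with regular objects, by $\U^X$ and $\M^X$, and by the centering $F\omega=\omega-(\one,\omega)\one$. By Lemma \ref{moments}, the normalized trace and the upper left block of a small matrix tend to zero, and so does the average of a small vector. Regular vectors have all entries $\prec1$. It is therefore enough to show that $W_h^Y-W_h^X$ and $\xi_p^Y-\xi_p^X$ are small.

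We have $\hat\Sigma-I=\sqrt{d/n}\,\M^X(\one)-\bar x\bar x^T$ and $\norm{\bar x}=O(d^{-1/2})$. So $\hat\Sigma-I$ is small and has norm $\prec d^{-1/2}$. The difference between $B$ and $I-\frac12(\hat\Sigma-I)$ has norm $\prec1/d$ and is thus negligible. Hence $B-I$ is small.

For symmetric $A$ and $\omega'=F\omega$, the identity $\sum_iQ_i^Y=0$ gives
\begin{align*}
\U^Y(A)&=F\Big(\U^X(BAB)-\sqrt{2/d}\,XBAB\bar x\Big),\\
\M^Y(\omega)&=B\Big(\M^X(\omega')-\frac{X^T\omega'\bar x^T+\bar x\,\omega'^TX}{\sqrt{nd}}\Big)B.
\end{align*}
Let $A$ and $\omega$ be regular. Since $\norm X=O(\sqrt n)$, Corollary \ref{raw} gives $\norm A\prec1$ and $\norm{X^T\omega'}\prec\sqrt{nd}$. The terms containing $\bar x$ explicitly are then negligible. So $\U^Y(A)-F\U^X(A)$ and $\M^Y(\omega)-\M^X(F\omega)$ are small.

Finally, the averages of $\omega_h^X$ and $\U^X(A_p^X)$ tend to zero by \eqref{canon} and Corollary \ref{raw}, because $\E h(z)=\E z_p=0$. So $F$ changes these vectors by small terms. Induction along \eqref{canon} completes the proof.
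\end{proof}

\section{Structure distinctness}\label{dist}

\subsection{Loss in the limiting model}

For $0<q<\infty$ let
\[
\sigma_q=\Lambda_q\,\sigma+(1-1/q)_+\,\delta_{\sqrt q+1/\sqrt q}.
\]
This is the known spectral measure of a spiked Wigner matrix in the direction of the spike \cite{noiry}. It is characterized by
\begin{equation}\label{sigq}
\int U_j\,d\sigma_q=q^{j/2},\qquad j\geq0.
\end{equation}
Indeed, the $U_j$ are orthonormal for $\sigma$ and $\Lambda_q=\sum_jq^{j/2}U_j$ for $q<1$. The case $q=1$ follows by dominated convergence. For $q>1$ we have $\Lambda_q=\Lambda_{1/q}/q$, which contributes $q^{-j/2-1}$, while the atom contributes $q^{j/2}-q^{-j/2-1}$.

For a symmetric polynomial $a$ and a continuous function $f$, we define $\tau(f(a))$ and $\varphi(f(a))$ through the operators $f(a(s))$ and $f(a(\tilde s))$. The following lemma says how much of Fisher's subspace is lost when a fraction $1-\rho$ of the spectrum is discarded.

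\begin{lemma}\label{loss}
Let $J$ be a finite set of labels with $\sum_{h\in J}\theta_h^2\leq q$, where $0<q<\infty$, and let $a$ be a symmetric polynomial in $w_h$, $h\in J$. If $0<\rho<1$ and $f:\mathbb{R}\to[0,1]$ is continuous with $\tau(f(a))\geq1-\rho$, then
\[
\varphi(f(a))\geq1-R(\rho,q).
\]
If $\sum_{h\in J}\theta_h^2=q$, then $q^{-1/2}\sum_{h\in J}\theta_hw_h$ has law $\sigma$ under $\tau$ and $\sigma_q$ under $\varphi$.
\end{lemma}

\begin{proof}
The formula $\varphi(U_u)=\theta_u$ was proved for arbitrary real $\theta_h$. Adding an unused variable, we may assume $\sum\theta_h^2=q$. An orthogonal change of the variables is implemented by an isometry of the Fock space that fixes $\Omega$. So we may assume that $\theta=(\sqrt q,0,\dots,0)$, the first variable being $w_1=q^{-1/2}\sum\theta_hw_h$.

For a polynomial $g$, let $[g]$ be its $\tau$-orthogonal projection onto the polynomials in $w_1$. It is obtained by deleting each $U_u$ that involves another letter. These $U_u$ have $\varphi(U_u)=0$. Hence \eqref{sigq} gives $\varphi(g)=\int[g]\,d\sigma_q$, which proves the last claim.

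Let $g$ be symmetric and let $b$ be a polynomial in $w_1$. Since $\tau$ is a trace, $[bg^2b]=b^2[g^2]$. Therefore
\[
\int b^2[g^2]\,d\sigma_q=\varphi(bg^2b)\geq0.
\]
As $b$ is arbitrary, $[g^2]\geq0$ on the support of $\sigma_q$. Put $c=\Lambda_q(t_\rho)$ and $\psi=\min(\Lambda_q,c)$, a continuous function on $[-2,2]$. Since $\sigma_q\geq\psi\sigma$,
\[
\varphi(g^2)\geq\int[g^2]\,\psi\,d\sigma=\tau\big(g^2\psi(w_1)\big).
\]
Approximate $\sqrt f$ uniformly by polynomials on an interval containing the spectra of $a(s)$ and $a(\tilde s)$. The inequality then holds with $f(a)$ in place of $g^2$. Using $0\leq f\leq1$, $c-\psi\geq0$ and the trace property, we obtain
\begin{align*}
\varphi(f(a))&\geq c\,\tau(f(a))-\tau\big(f(a)(c-\psi(w_1))\big)\\
&\geq c(1-\rho)-\int(c-\psi)\,d\sigma=\int_{-2}^{t_\rho}\Lambda_q\,d\sigma .
\end{align*}
The last equality holds because $\Lambda_q$ is increasing.
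\end{proof}

\subsection{Optimal retention}

We can now state the main result. The proof uses the theorem of \cite{ss} that a non-constant self-adjoint polynomial in freely independent semicircular variables has a law without atoms.

\begin{proposition}\label{main}
Assume the model of Subsection \ref{model} and fix $T\geq1$ and $\varepsilon>0$. Let $P$ project onto the $m$ leading principal components of a $T$-round scheme, where $m/d\to\rho\in[0,1)$ in probability.
\begin{enumerate}
\item[(a)] For every scheme, $\ret(P)\leq R(\rho,q_T)+\varepsilon$ with probability tending to one.
\item[(b)] If $\rho>0$, there is a scheme for which $\ret(P)\geq R(\rho,q_T)-\varepsilon$ with probability tending to one. Its coefficients depend only on $\gamma$ and $\nu$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) We may assume $q_T<\infty$. By Lemma \ref{span}, the output is $a_d(W)$, where $a_d$ is a random non-constant symmetric polynomial of bounded degree in a fixed finite set $J\subset\cH_T$ of variables. Adding a constant or multiplying by a positive number does not change $P$. So we may assume $\tau(a_d)=0$ and $\tau(a_d^2)=1$, which confines $a_d$ to a compact set of non-constant polynomials.

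By Lemma \ref{iso}, every subsequence has a further one along which, almost surely, $m/d\to\rho$, the output is eventually non-scalar, and \eqref{L} holds for all polynomials in these variables. It suffices to show that $\limsup\ret(P)\leq R(\rho,q_T)$ for each such outcome. By compactness we may assume $a_d\to a$. The method of moments then gives, for bounded continuous $f$,
\[
\tfrac1d\tr f(a_d(W))\to\tau(f(a)),\qquad \tfrac1r\tr\big(\Pi f(a_d(W))\big)\to\varphi(f(a)),
\]
since both limiting laws have compact support.

Take $\rho<\rho'<1$. The law of $a$ under $\tau$ has no atoms, so there is a point $t$ with mass strictly between $\rho$ and $\rho'$ above it. There is also a continuous $f:\mathbb{R}\to[0,1]$ that vanishes on $[t,\infty)$ and has $\tau(f(a))\geq1-\rho'$. For large $d$, more than $m$ eigenvalues of $a_d(W)$ exceed $t$. Then $I-P-f(a_d(W))$ is positive semidefinite, and Lemmas \ref{strength} and \ref{loss} give
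\[
\liminf\,(1-\ret(P))\geq\varphi(f(a))\geq1-R(\rho',q_T).
\]
It remains to let $\rho'$ decrease to $\rho$.

(b) For a finite $J\subset\cH_T$ with $q=\sum_{h\in J}\theta_h^2>0$, take the output
\begin{equation}\label{H}
H=q^{-1/2}\sum_{h\in J}\theta_hW_h .
\end{equation}
By Lemmas \ref{iso} and \ref{loss}, the eigenvalue distribution of $H$ tends to $\sigma$, and its spectral measure at each fixed unit vector of $S^*$ tends to $\sigma_q$. So the $m$-th largest eigenvalue tends to $t_\rho\in(-2,2)$, which is not an atom of $\sigma_q$. Hence $\ret(P)\to\sigma_q((t_\rho,\infty))=R(\rho,q)$. As $J$ exhausts $\cH_T$, we have $q\to q_T$ and $R(\rho,q)\to R(\rho,q_T)$.
\end{proof}

For one round, the original method is already optimal.

\begin{corollary}\label{original}
In the same model, let $P$ project onto the $m$ leading principal components of the method of \cite{nkl}, with any fixed weighting parameter $\alpha>0$. If $m/d\to\rho\in(0,1)$, then $\ret(P)\to R(\rho,\gamma)=R(\rho,q_1)$.
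\end{corollary}

\begin{proof}
In our scaling the method multiplies $y_i$ by $(1+\norm{y_i}^2/(\alpha n))^{-1/2}$. This is proportional to $(1+\delta v_i)^{-1/2}$, where $v=\U^Y(I)$ and $\delta=\sqrt{2d}/(\alpha n+d)\asymp d^{-3/2}$. By Lemma \ref{iso}, $\max_i|v_i|\prec1$. Using $Y^TY=nI$, $Y^T\one=0$ and $\sum_iv_i=0$, the covariance of the weighted data is proportional to
\[
I-\delta\sqrt{d/n}\,\M^Y(v)+O\big(\delta^2\max_iv_i^2\big)
\]
in operator norm. So its principal components are those of $-W_h+o(1)$, where $h=z_1$ and $\theta_h=-\sqrt\gamma$. Up to $o(1)$ this is \eqref{H} with $J=\{z_1\}$ and $q=\gamma$. A perturbation of norm $o(1)$ does not change the limiting spectral measures.
\end{proof}

The smallest improvement of the form \eqref{H} is easy to write down. With $v=\U(I)$, put
\[
W=\M(v)-\nu I,\qquad W'=\M\big(\U(W)-\nu^{-1}v\big)-\nu W,
\]
and apply PCA to $\sqrt\gamma\,W'-W$. The spikes of $W$ and $W'$ are $-\sqrt\gamma$ and $\gamma$, so the signal strength rises from $\gamma$ to $\gamma+\gamma^2$.

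\section{Similarity between subspaces}\label{sim}

\subsection{Critical sample size}

\begin{lemma}\label{solve}
We have $q_T>1$ if and only if \eqref{threshold} holds. If $\gamma\leq1/4$, then $q_T\leq1/2$ for all $T$. If $\gamma>1/4$, then $q_T=\infty$ for all large $T$.
\end{lemma}

\begin{proof}
For $\gamma\leq1/4$ the bound follows from \eqref{rec} by induction, and \eqref{threshold} fails. Otherwise write $\gamma=1/(4\cos^2\phi)$ with $0<\phi<\pi/2$. As long as $(T+1)\phi<\pi$, induction gives
\[
1-q_T=\frac{\sin(T+2)\phi}{2\cos\phi\,\sin(T+1)\phi}.
\]
So $q_T<1$ while $(T+2)\phi<\pi$. At the first $T$ with $(T+2)\phi\geq\pi$ we have $q_T\geq1$, with equality exactly when $(T+2)\phi=\pi$. All later terms are infinite. Thus $q_T>1$ is equivalent to $\phi>\pi/(T+2)$, which is \eqref{threshold}.
\end{proof}

\subsection{Recovery of Fisher's subspace}

\begin{proposition}\label{similarity}
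Assume the model of Subsection \ref{model} and fix $T\geq1$ and $\varepsilon,\eta>0$. The following hold with probability tending to one.
\begin{enumerate}
\item[(a)] For any $T$-round scheme, every $(k-1)$-dimensional subspace of the span of its $o(d)$ leading components has similarity at most $(1-1/q_T)_++\varepsilon$ to $S^*$.
\item[(b)] If $q_T>1$, then for some $T$-round scheme such a subspace with similarity at least $1-1/q_T-\varepsilon$ can be found without labels, given $\gamma$ and $\lceil\eta d^2\rceil$ further observations.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{sigq} with $j=0$, we have $R(0,q)=(1-1/q)_+$. Retention can only decrease on passing to a subspace, so (a) follows from Proposition \ref{main}(a).

For (b), take $H$ as in \eqref{H} with $q>1$ and $\beta=1-1/q>1-1/q_T-\varepsilon$. Let $P$ project onto its eigenvectors with eigenvalues above a fixed point of $(2,\sqrt q+1/\sqrt q)$. By the limits found for $H$, the rank $m$ of $P$ is $o(d)$ and $\Pi P\Pi-\beta\Pi\to0$. We finish with one ordinary weighting in the range of $P$. For the $n'=\lceil\eta d^2\rceil$ new observations $x_i'$, put
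\[
v_i=PB(x_i'-\bar x),\qquad Z_i=\norm{v_i}^2-m,\qquad \Phi=\frac1{n'}\sum_iZ_i(v_iv_i^T-P),
\]
where $B$ and $\bar x$ come from the first sample. Condition on that sample. The covariance bound for sub-Gaussian vectors \cite[Theorem 4.6.1]{vershynin} gives $\norm{B-I}+\norm{\bar x}=O(d^{-1/2})$.

Let $a$ be a unit vector in the range of $P$. Then $\E Z_i=O(m/\sqrt d)$ and $\E(a^Tv_i)^2-1=O(d^{-1/2})$, so
\[
a^T(\E\Phi)a=\operatorname{cov}\big(\norm{v_i}^2,(a^Tv_i)^2\big)+O(m/d).
\]
The terms of this covariance that involve $\bar x$ are $O(\norm{\bar x})$, since the third cumulant is supported on $r$ coordinates. By \eqref{cum}, the remaining term is $2+a^TK(P)a+O(d^{-1/2})$. These bounds are uniform in $a$, so in operator norm
\begin{equation}\label{EPhi}
\E\Phi=2P-2\lambda^2\beta\,P\Pi P+o(1).
\end{equation}

Given the cluster label, $Z_i$ is a quadratic polynomial in normal variables with second moment $O(m)$. So $Z_i/\sqrt m$ has bounded sub-exponential norm, as does $(a^Tv_i)^2-1$. Replace $Z_i$ by zero when $|Z_i|>\sqrt m\log^2d$. With probability tending to one this leaves $\Phi$ unchanged, and it changes $\E\Phi$ by $o(1)$. For $j\geq2$, the $j$-th absolute moment of a summand of $a^T\Phi a$ is now at most $C\,j!\,m\,(C\sqrt m\log^2d)^{j-2}$. Apply Bernstein's inequality with failure probability $2e^{-3d}$ at each point of a $\frac14$-net of the unit sphere of the range of $P$, of size at most $9^m$. This gives
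\[
\norm{\Phi-\E\Phi}=O\Big(\sqrt{\frac{md}{n'}}+\frac{d\sqrt m\log^2d}{n'}\Big)+o(1)=o(1).
\]

The matrix $P\Pi P$ has $r$ non-zero eigenvalues, all tending to $\beta$. So \eqref{EPhi} has a spectral gap bounded away from zero. Within the range of $P$, the projection onto the eigenvectors of $\Phi$ with the $r$ smallest eigenvalues is therefore $\beta^{-1}P\Pi P+o(1)$. Its retention is $\frac1{r\beta}\tr\big((\Pi P\Pi)^2\big)+o(1)=\beta+o(1)$.
\end{proof}

When the number of rounds can be any constant, the transition is abrupt.

\begin{corollary}\label{jump}
Assume the model of Subsection \ref{model} and fix $\varepsilon>0$. The following hold with probability tending to one.
\begin{enumerate}
\item[(a)] If $\lim n\lambda^4/d^2\leq1/8$ and $m/d\to\rho\in[0,1)$, the $m$ leading components of a scheme with any fixed number of rounds have retention at most $12\rho+\varepsilon$.
\item[(b)] If $\lim n\lambda^4/d^2>1/8$, an algorithm given $k$, $\lambda$ and the $n$ unlabeled observations finds a $(k-1)$-dimensional subspace with similarity at least $1-\varepsilon$ to $S^*$. It uses $O(nd^2)$ arithmetic operations and three eigendecompositions of size at most $d$.
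\end{enumerate}
\end{corollary}

\begin{proof}
In case (a), $q_T\leq1/2$, so $R(\rho,q_T)=\int_{t_\rho}^2\Lambda_{q_T}\,d\sigma\leq\rho\,(1-2^{-1/2})^{-2}\leq12\rho$. In case (b), set aside $\lceil\eta d^2\rceil$ observations, with $\eta$ so small that the rest still has $\gamma>1/4$. Choose $T$ with $q_T=\infty$ and apply Proposition \ref{similarity}(b). The algorithm evaluates $\U$, $\M$ and matrix products a bounded number of times, at a cost of $O(nd^2)$ each, and diagonalizes $\hat\Sigma$, $H$ and $\Phi$.
\end{proof}

\section{Conclusions}\label{conc}

For balanced Gaussian clusters with a common covariance and equal Fisher eigenvalues, we have found how far polynomial weighting can improve the method of \cite{nkl}. Another choice of weights in a single round gains nothing. Iteration lowers the critical sample size from $d^2/(2\lambda^4)$ towards $d^2/(8\lambda^4)$ at the same order of computational cost, and no fixed number of rounds goes lower.

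The lower bound concerns the schemes of Section \ref{trans}, not all efficient algorithms. It does not cover degrees or numbers of rounds that grow with $d$, non-polynomial intermediate steps, or weights that use linear functions of the observations. In Proposition \ref{similarity}(b) we used a held-out sample, and we have not shown that the $k-1$ leading components of \eqref{H} attain the bound by themselves. With unequal Fisher eigenvalues the spikes $\theta_h$ become $(k-1)\times(k-1)$ matrices. The exact thresholds in that case, and for unequal covariances, remain open.

\end{document}
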